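\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\title{Truthful minimization of maximum lateness in\\ projects with a common schedule, and tropical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\crit}{\mathop\mathrm{crit}}

\begin{document}

\maketitle

\begin{abstract}
We consider two or more projects that must share the start times of workers and the due dates of tasks. The temporal constraints are public and bound the time from any start to any due date. Each project reports its own matrix of durations and wants its maximum lateness to be small. We ask which deterministic scheduling rules without payments are Pareto efficient and truthful. The answer depends on the polyhedral complex of tight schedules, those that cannot be improved for all matrices at once. Such a rule can treat the projects symmetrically if and only if this complex has dimension at most one. When the only constraints are due date-start constraints with a finite matrix, this means that the matrix has tropical rank at most two. If no maximal face of the complex is an edge, then every truthful efficient rule minimizes the lateness of one fixed project. For two projects, these rules are then exactly those that solve the two-stage problem of Krivulin and Sergeev in a fixed order.
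\end{abstract}

\section{Introduction}

Project scheduling assigns dates to activities so as to meet given constraints and to optimize a criterion such as the makespan or the maximum lateness. When several projects draw on the same workers, one schedule has to serve all of them, and the problem has one criterion for each project.

Problems with purely temporal constraints are a classical application of tropical algebra \cite{Butkovic,CG}. Work on tropical problems with several criteria includes the study of Pareto frontiers \cite{Hassan,Krivulin} and of bi-level programs \cite{SL}. Krivulin and Sergeev \cite{KS} gave an explicit solution of a two-stage problem, in which the maximum lateness of a second project is minimized over the optimal schedules of a first project.

These works take the data as given and leave open how one should choose among the Pareto optimal schedules. The two-stage choice is the most one-sided possible, and it is natural to look for a more balanced one. However, durations are supplied by the projects themselves. A rule that rewards a false estimate will end up optimizing the wrong problem.

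The question of which rules make honest reporting optimal belongs to social choice theory. By the Gibbard--Satterthwaite theorem \cite{Gibbard,Satterthwaite}, a truthful rule with at least three outcomes has a dictator if all preferences can be reported. Zhou \cite{Zhou} proved an analogue in dimension at least two, provided that all strictly convex quadratic criteria can be reported. Neither result covers maximum lateness, whose gradients come from a fixed finite set. On small domains, balanced truthful rules often do exist. Examples are the median rules on a line \cite{Moulin} and several rules for Leontief utilities \cite{Brandt,LiXue,Nicolo}, of which maximum lateness is a logarithmic form. The result closest in shape to ours is that of Schummer and Vohra \cite{SV} on location in a network: trees admit median rules, whereas cycles force a partial dictator. Tropical geometry has also been applied to mechanisms with payments \cite{CT}. We know of no earlier study of truthful rules for multicriteria tropical optimization.

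In this paper, we determine when the priority built into the two-stage problem can be avoided. We consider deterministic rules without payments for any number of projects, under public temporal constraints that bound the time from any start to any due date. The deciding object is the polyhedral complex $\T$ of tight schedules. A symmetric, truthful and efficient rule exists if and only if $\dim\T\leq1$. Otherwise, under every truthful efficient rule, one fixed project does at least as well as at any schedule in a face of $\T$ of dimension at least two. When these faces cover $\T$, the two-stage problem of \cite{KS} is the only truthful and efficient way to schedule two projects. Under due date-start constraints alone, $\T$ is a tropical polytope, and the threshold lies between tropical ranks two and three.

The paper is organized as follows. Section~\ref{s:scheduling} formulates the problem, and Section~\ref{s:algebra} collects the algebraic and geometric tools. In Section~\ref{s:solution}, we find the favoured project and construct rules on trees. Section~\ref{s:overall} contains the main result, Theorem~\ref{T:main}, and its form in terms of tropical rank. Section~\ref{s:discussion} discusses the assumptions.

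\section{Project scheduling problems}
\label{s:scheduling}

As in \cite{KS}, one may think of a hospital, where the workers are courses of treatment and the tasks are patients. Several departments take part in the same courses, and only a department itself knows how long its part lasts. The hospital collects these durations and announces one timetable.

\subsection{One-stage and two-stage problems}

There are $m$ tasks and $n$ workers. A \emph{schedule} $\bm{p}=(\bm{x},\bm{y})$ gives a start time $x_{j}$ to each worker $j$ and a due date $y_{i}$ to each task $i$. A \emph{pair} $e=(i,j)$ consists of a task and a worker, and its \emph{lag} is $p_{e}=x_{j}-y_{i}$. A project is described by a matrix $\bm{A}\in\mathbb{R}^{m\times n}$ of durations. It finishes task $i$ at time $\max_{j}(a_{ij}+x_{j})$, so its maximum lateness is
\begin{equation*}
L_{\bm{A}}(\bm{p})=\max_{e}(a_{e}+p_{e}).
\end{equation*}
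Adding a constant to all entries of $\bm{A}$ does not change how the project ranks schedules. Hence nothing is lost by allowing negative entries.

The model of \cite{KS} has due date-start constraints and box constraints,
\begin{equation}
y_{i}-x_{j}\leq d_{ij},
\qquad
g_{j}\leq x_{j}\leq h_{j},
\qquad
q_{i}\leq y_{i}\leq r_{i}.
\label{e:KS}
\end{equation}
We allow more general constraints. Call the workers and tasks \emph{nodes}, and write $p(u)$ for the date of node $u$. The feasible set $X$ is given by any finite system of inequalities
\begin{equation}
p(u)-p(v)\leq c_{uv}.
\label{e:temporal}
\end{equation}
Schedules that differ by a common shift of all dates have the same lags, and we identify them. This covers \eqref{e:KS}, since bounds $\underline{b}_{u}\leq p(u)\leq\overline{b}_{u}$ can be met after a shift exactly when $p(u)-p(v)\leq\overline{b}_{u}-\underline{b}_{v}$ for all $u,v$.

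A schedule is now determined by its lags, so $X$ is a convex polyhedron in $\mathbb{R}^{mn}$. Inequalities between schedules always refer to lags and are entrywise. \emph{Throughout, we assume that $X$ is nonempty and that every lag is bounded below on $X$.} The bound holds in \eqref{e:KS} if all $d_{ij}$, or all $g_{j}$ and $r_{i}$, are finite. Each $L_{\bm{A}}$ is then convex and nondecreasing, and has compact sublevel sets in $X$.

The two-stage problem is
\begin{equation}
\min\ L_{\bm{A}_{2}}(\bm{p})
\quad\text{s.t.}\quad
\bm{p}\in\arg\min_{X}L_{\bm{A}_{1}}.
\label{P:two-stage}
\end{equation}
In \cite{KS}, the constraints of the second project enter only at the second stage. Whenever that problem is feasible, it has the same solutions as \eqref{P:two-stage} with the constraints of both projects included in $X$.

\subsection{Scheduling rules}

A \emph{rule} for $N$ projects is an arbitrary map $F$ that assigns an outcome $F(\bm{A}_{1},\ldots,\bm{A}_{N})\in X$ to every list of reported matrices. No continuity is assumed. The rule is
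\begin{itemize}
\item \emph{truthful} if no project $k$ can ever decrease the value of $L_{\bm{A}_{k}}$ at the outcome by replacing its report $\bm{A}_{k}$ with another matrix;
\item \emph{efficient} if the outcome is always Pareto optimal in $X$ for the criteria $L_{\bm{A}_{1}},\ldots,L_{\bm{A}_{N}}$;
\item \emph{admissible} if it is truthful and efficient;
\item \emph{symmetric} if permuting the reports does not change the outcome.
\end{itemize}
The rule \emph{gives priority} to project $k$ if the outcome always minimizes $L_{\bm{A}_{k}}$ on $X$.

Any rule that minimizes the criteria lexicographically in a fixed order is admissible. Indeed, each project receives its best schedule from a set that its own report cannot change. Our problem is to find out when other admissible rules exist.

\section{Tropical algebra and geometry}
\label{s:algebra}

\subsection{Algebra of matrices}

In max-plus algebra, addition is the maximum and multiplication is the ordinary sum. The conjugate $\bm{D}^{-}$ of a finite matrix or vector is its negated transpose. In this notation, $L_{\bm{A}}(\bm{p})=\bm{y}^{-}\bm{A}\bm{x}$, and the due date-start constraints read $\bm{D}^{-}\bm{y}\leq\bm{x}$. The \emph{tropical rank} of a matrix is the largest order of a square submatrix whose max-plus permanent is attained at a unique permutation \cite{DSS}.

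To a schedule $\bm{p}=(\bm{x},\bm{y})$ we attach the tropical rank-one matrix $\widehat{\bm{p}}=\bm{y}\bm{x}^{-}$, with entries $-p_{e}$. In ordinary arithmetic, which we use in all proofs,
\begin{equation*}
L_{\widehat{\bm{p}}}(\bm{w})=\max_{e}(w_{e}-p_{e}).
\end{equation*}
Thus $L_{\widehat{\bm{p}}}(\bm{w})\leq0$ means $\bm{w}\leq\bm{p}$. Truthfulness for a project whose true matrix is $\widehat{\bm{p}}$ gives the following fact.

\begin{proposition}
\label{P:switch}
If a truthful rule returns a schedule $\leq\bm{p}$, then it still does so after any project changes its report to $\widehat{\bm{p}}$.
\end{proposition}

For a nonempty set $S$ of pairs and $\lambda>0$, let $\widehat{\bm{p}}(S,\lambda)$ be obtained from $\widehat{\bm{p}}$ by subtracting $\lambda$ from all entries outside $S$. We write $\crit(\bm{A},\bm{p})$ for the set of pairs $e$ with $a_{e}+p_{e}=L_{\bm{A}}(\bm{p})$, and call these pairs \emph{critical}.

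\subsection{Tight schedules}

A schedule $\bm{z}\in X$ is \emph{tight} if no other $\bm{w}\in X$ satisfies $\bm{w}\leq\bm{z}$. Let $\T$ be the set of tight schedules. We say that $\bm{z}$ is \emph{between} $\bm{v},\bm{w}\in\T$ if it differs from both and lies on every path joining them in $\T$.

\begin{lemma}
\label{L:tight}
The set $\T$ is a union of bounded faces of $X$. There is a continuous map $\pi\colon X\to\T$ with $\pi(\bm{p})\leq\bm{p}$, and $\T$ is contractible. If $\bm{z}$ is between $\bm{v}$ and $\bm{w}$, then $\bm{z}\leq(1-\theta)\bm{v}+\theta\bm{w}$ for some $0<\theta<1$, and hence
\begin{equation}
L_{\bm{A}}(\bm{z})\leq(1-\theta)L_{\bm{A}}(\bm{v})+\theta L_{\bm{A}}(\bm{w})
\quad\text{for all }\bm{A}.
\label{e:between}
\end{equation}
\end{lemma}
\begin{proof}
The minimal points of a polyhedron are the minimizers of linear functions with positive coefficients \cite{Ehrgott}. Each set of minimizers is a face, and it is bounded because the lags are bounded below.

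Let $\pi(\bm{p})$ be the unique minimizer of $\sum_{e}\exp w_{e}$ on the polytope $\{\bm{w}\in X:\bm{w}\leq\bm{p}\}$. This point is tight. The polytope depends continuously on $\bm{p}\in X$ by Hoffman's bound \cite{Hoffman}, so $\pi$ is continuous. Since $\pi$ fixes $\T$, this set is a retract of a convex set. Finally, $\pi$ maps the segment from $\bm{v}$ to $\bm{w}$ to a path in $\T$, which must pass through $\bm{z}$.
\end{proof}

The faces of $X$ contained in $\T$ make it a polyhedral complex. An edge of $\T$ is \emph{pendant} if one of its ends belongs to no other edge of $\T$.

Fix $\bm{z}\in X$. A pair $e$ is \emph{saturated} at $\bm{z}$ if $w_{e}\geq z_{e}$ for all $\bm{w}\in X$. Draw an arc from $u$ to $v$ for each constraint \eqref{e:temporal} that is active at $\bm{z}$, and write $u\preceq v$ if $v$ can be reached from $u$. Then
\begin{equation}
u\preceq v
\quad\Longrightarrow\quad
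w(u)-z(u)\leq w(v)-z(v)
\quad\text{for all }\bm{w}\in X.
\label{e:order}
\end{equation}
Conversely, a small change of dates that respects $\preceq$ in this sense is feasible. The weakly connected components of this graph are the \emph{components} of $\bm{z}$.

\begin{lemma}
\label{L:face}
Let $\bm{z}$ lie in the relative interior of a maximal face $\Phi$ of $\T$.
\begin{enumerate}[(i)]
\item There are $\dim\Phi+1$ components. Shifting them independently by small amounts keeps the schedule in the relative interior of $\Phi$.
\item Every worker $j$ has a task $i\preceq j$, and every task $i$ has a worker $j\succeq i$.
\item As $\delta\to0$, the tight schedules $\bm{w}\leq\bm{z}+\delta$ tend to $\bm{z}$, and for small $\delta$ they lie in the relative interior of $\Phi$.
\item Every pair with both nodes in one component is saturated at $\bm{z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The active constraints define the affine hull of $\Phi$, which gives (i). If the set $\{u:u\preceq j\}$ contained no task, we could make all its dates slightly earlier. This would decrease some lags and increase none. The argument for tasks is symmetric, and (ii) follows.

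The compact sets $\{\bm{w}\in X:\bm{w}\leq\bm{z}+\delta\}$ shrink to $\{\bm{z}\}$, and $\Phi$ is the only face of $\T$ that contains $\bm{z}$. This proves (iii). For (iv), suppose that $w_{e}<z_{e}$ for some $\bm{w}\in X$. For small $\theta>0$, the schedule $\pi(\bm{z}+\theta(\bm{w}-\bm{z}))$ lies in $\Phi$, and its lag at $e$ is less than $z_{e}$. But lags inside a component are constant on $\Phi$.
\end{proof}

\subsection{Shifts of three groups}
\label{ss:groups}

Let $\bm{z}\in X$. Suppose that the nodes are partitioned into groups $V_{1},V_{2},V_{3}$, each containing both nodes of some pair saturated at $\bm{z}$. For $\bm{t}\in\mathbb{R}^{3}$, let $\bm{z}[\bm{t}]$ be obtained by adding $t_{I}$ to all dates in $V_{I}$. The \emph{block} $E_{IJ}$ is the set of pairs with the worker in $V_{I}$ and the task in $V_{J}$.

For $\bm{w}\in X$, let $\xi_{I}$ be the maximum of $w(u)-z(u)$ over the workers in $V_{I}$, and let $\eta_{I}$ be its minimum over the tasks in $V_{I}$. Then
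\begin{equation}
\max_{e\in E_{IJ}}(w_{e}-z[\bm{t}]_{e})=(\xi_{I}-\eta_{J})-(t_{I}-t_{J}),
\qquad
\xi_{I}\geq\eta_{I},
\label{e:block}
\end{equation}
where the inequality comes from the saturated pair in $V_{I}$. In particular,
\begin{equation}
\bm{\xi}=\bm{\eta}
\quad\Longrightarrow\quad
\bm{w}\leq\bm{z}[\bm{\xi}].
\label{e:pinned}
\end{equation}

\section{Solution of truthful scheduling problem}
\label{s:solution}

Let $\Omega$ be the union of the relative interiors of the maximal faces of $\T$ that have dimension at least two. A set of projects \emph{controls} a tight schedule $\bm{z}$ if the outcome is $\bm{z}$ whenever all its members report $\widehat{\bm{z}}$. We will show that a single project controls all of $\Omega$.

\subsection{Rules for two projects}

In this subsection, $F$ is an admissible rule for two projects. Following the option set method of Barber\`a and Peleg \cite{BP}, we examine the outcomes that one project can obtain against a fixed report of the other.

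Let $S$ be a nonempty set of pairs and $\bm{p}\in X$. Project 1 \emph{wins with $S$ at $\bm{p}$} if some outcome $\bm{w}=F(\bm{A},\widehat{\bm{p}})$ has $w_{e}<p_{e}$ for all $e\in S$. Otherwise it \emph{loses}. A project that wins with $S$ also wins with every nonempty subset of $S$. The definitions and statements for project 2 are symmetric.

\begin{lemma}
\label{L:local}
The following statements hold.
\begin{enumerate}[(i)]
\item If project 1 loses with $S\subseteq\crit(\bm{A},\bm{p})$ at $\bm{p}$, then $L_{\bm{B}}(F(\bm{A},\bm{B}))\leq L_{\bm{B}}(\bm{p})$ for all $\bm{B}$.
\item If project 1 wins with $S$ at $\bm{p}$, then for every $\delta>0$ it can do so with an outcome $\bm{w}\leq\bm{p}+\delta$.
\item If $F(\bm{A},\bm{B})\leq\bm{p}$ and $\bm{p}$ is Pareto optimal for $\bm{A},\bm{B}$, then project 1 loses with $\crit(\bm{A},\bm{p})$ at $\bm{p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
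(i) The outcome $\bm{w}=F(\bm{A},\widehat{\bm{p}})$ has $w_{e}\geq p_{e}$ for some $e\in S$, so $L_{\bm{A}}(\bm{w})\geq L_{\bm{A}}(\bm{p})$. Efficiency forces $L_{\widehat{\bm{p}}}(\bm{w})\leq0$, that is, $\bm{w}\leq\bm{p}$. Project 2 can obtain $\bm{w}$ by reporting $\widehat{\bm{p}}$, and the claim follows from truthfulness.

(ii) Let $\bm{v}$ be a winning outcome. Put $\bm{A}_{\lambda}=\widehat{\bm{p}}(S,\lambda)$ and
\begin{equation*}
\varphi(\lambda)=L_{\bm{A}_{\lambda}}(F(\bm{A}_{\lambda},\widehat{\bm{p}}))
=\min_{\bm{A}}L_{\bm{A}_{\lambda}}(F(\bm{A},\widehat{\bm{p}})).
\end{equation*}
The second expression shows that $\varphi$ is $1$-Lipschitz and negative for large $\lambda$. If $\varphi(\delta)<0$, then $F(\bm{A}_{\delta},\widehat{\bm{p}})$ is the required outcome.

Otherwise, choose $0<\theta<1$ so that $\bm{v}'=\bm{p}+\theta(\bm{v}-\bm{p})\leq\bm{p}+\delta/2$. Then $\gamma=L_{\bm{A}_{\delta}}(\bm{v}')<0$, and by continuity there is $\lambda>\delta$ with $\gamma<\varphi(\lambda)<0$. The outcome $\bm{w}=F(\bm{A}_{\lambda},\widehat{\bm{p}})$ is winning. Since $L_{\bm{A}_{\lambda}}(\bm{v}')\leq\gamma$, project 1 prefers $\bm{v}'$ to $\bm{w}$. By efficiency, $L_{\widehat{\bm{p}}}(\bm{w})<L_{\widehat{\bm{p}}}(\bm{v}')\leq\delta/2$.

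(iii) By Proposition~\ref{P:switch}, $F(\bm{A},\widehat{\bm{p}})\leq\bm{p}$. As $\bm{p}$ is Pareto optimal, this gives $L_{\bm{A}}(F(\bm{A},\widehat{\bm{p}}))=L_{\bm{A}}(\bm{p})$. If project 1 won with $\crit(\bm{A},\bm{p})$, part (ii) with small $\delta$ would give it a smaller value of $L_{\bm{A}}$, contrary to truthfulness.
\end{proof}

Now take three groups as in Subsection~\ref{ss:groups}. For a nonempty proper subset $Y\subset\{1,2,3\}$ with complement $\overline{Y}$, the \emph{cut} $R_{Y}$ is the union of the blocks $E_{IJ}$ with $I\in Y$ and $J\notin Y$. The next lemma is the central step. It shows that losing with one cut at one point implies losing with all cuts at all points.

\begin{lemma}
\label{L:groups}
Let $U\subset\mathbb{R}^{3}$ be nonempty, open and bounded, with $\bm{z}[\bm{t}]\in X$ for all $\bm{t}\in U$. Then one project wins with every cut at all these schedules, and the other loses with every block $E_{IJ}$, $I\ne J$, at all of them.
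\end{lemma}
\begin{proof}
We say ``at $\bm{t}$'' for ``at $\bm{z}[\bm{t}]$''. Any point of $U$ can be taken as the origin, because shifting groups preserves the saturated pairs inside them. Put $\bm{M}(\bm{t},S)=\widehat{\bm{z}[\bm{t}]}(S,\Lambda)$, where $\Lambda$ is so large that the critical pairs of this matrix at every point of $U$ lie in $S$.

For an ordering $(I,J,K)$ of $1,2,3$, define
\begin{equation*}
\Gamma_{IJK}=\{\bm{s}\in\mathbb{R}^{3}:s_{I}<s_{J}<s_{K}\},
\qquad
H_{IJK}=E_{JI}\cup E_{KJ}.
\end{equation*}
By \eqref{e:block}, we have $\xi_{K}-\eta_{I}\leq(\xi_{K}-\eta_{J})+(\xi_{J}-\eta_{I})$. Hence an outcome that wins with $H_{IJK}$ also decreases all lags in $E_{KI}$. It therefore wins with both cuts $R_{\{J,K\}}$ and $R_{\{K\}}$.

\emph{Step 1. For each $Y$, every nonempty open subset of $U$ contains a point where project 1 loses with $R_{Y}$ or project 2 loses with $R_{\overline{Y}}$.}

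Place the origin in this subset. Let $\bm{t}^{\beta}$ have entries $-\beta$ on $Y$ and $0$ elsewhere, and choose $\tau>0$ so that $\bm{t}^{\beta}$ stays in the subset for $0\leq\beta\leq\tau$. Let the reports be $\widehat{\bm{z}[\bm{t}^{\tau}]}$ and $\widehat{\bm{z}}$. Their latenesses at $\bm{t}^{\beta}$ are $\tau-\beta$ and $\beta$.

By \eqref{e:block}, the latenesses $\alpha,\beta$ at the outcome $\bm{w}$ are nonnegative and satisfy
\begin{equation*}
\alpha\geq\xi_{I}-\eta_{J}+\tau,
\qquad
\beta\geq\xi_{J}-\eta_{I}
\qquad(I\in Y,\ J\notin Y).
\end{equation*}
Thus $\alpha+\beta\geq\tau$, and efficiency forces equality. Then $\bm{\xi}=\bm{\eta}$ and all the displayed inequalities are equalities. By \eqref{e:pinned}, $\bm{w}\leq\bm{z}[\bm{t}^{\beta}]$, and the latter schedule is Pareto optimal. If $\beta<\tau$, the critical set of project 1 there is $R_{Y}$. If $\beta>0$, that of project 2 is $R_{\overline{Y}}$. Lemma~\ref{L:local}(iii) gives the claim.

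\emph{Step 2. If project 1 loses with $R_{\{I\}}$ or with $R_{\{I,J\}}$ at $\bm{t}\in U$, then project 2 wins with $H_{IJK}$ at every $\bm{t}'\in U\cap(\bm{t}+\Gamma_{IJK})$.}

Take $(I,J,K)=(1,2,3)$. Let $R$ be the losing cut, put $\bm{s}=\bm{t}'-\bm{t}$, and suppose that project 2 loses with $H_{123}$ at $\bm{t}'$. Let $\bm{w}$ be the outcome for $\bm{A}=\bm{M}(\bm{t},R)$ and $\bm{B}=\bm{M}(\bm{t}',H_{123})$. Lemma~\ref{L:local}(i), applied to each project, gives
\begin{equation*}
L_{\bm{A}}(\bm{w})\leq L_{\bm{A}}(\bm{z}[\bm{t}']),
\qquad
L_{\bm{B}}(\bm{w})\leq L_{\bm{B}}(\bm{z}[\bm{t}])=\max(s_{1}-s_{2},s_{2}-s_{3})<0.
\end{equation*}
The second inequality yields
\begin{equation}
\xi_{2}-\eta_{1}<t'_{2}-t'_{1},
\qquad
\xi_{3}-\eta_{2}<t'_{3}-t'_{2}.
\label{e:strict}
\end{equation}
If $R=R_{\{1\}}$, then $L_{\bm{A}}(\bm{z}[\bm{t}'])=s_{1}-s_{2}$, and so $\xi_{1}-\eta_{2}\leq t'_{1}-t'_{2}$. If $R=R_{\{1,2\}}$, then $L_{\bm{A}}(\bm{z}[\bm{t}'])=s_{2}-s_{3}$, and so $\xi_{2}-\eta_{3}\leq t'_{2}-t'_{3}$. In either case, adding the matching inequality in \eqref{e:strict} contradicts $\bm{\xi}\geq\bm{\eta}$.

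\emph{Step 3. One project wins with every $H_{IJK}$ at every point of $U$.}

Let $U_{Y}$ be the closure in $U$ of the set where project 1 loses with $R_{Y}$. By Step 1, after renaming the projects if necessary, some $U_{Y}$ is nonempty.

Suppose that $\bm{t}\in U_{\{I\}}\cup U_{\{I,J\}}$. Since $\Gamma_{IJK}$ is open, Step 2 shows that project 2 wins with $H_{IJK}$ throughout $U\cap(\bm{t}+\Gamma_{IJK})$. It therefore wins there with $R_{\{J,K\}}$ and $R_{\{K\}}$. By Step 1 and passage to closures,
\begin{equation}
U\cap(\bm{t}+\overline{\Gamma}_{IJK})\subseteq U_{\{I\}}\cap U_{\{I,J\}}.
\label{e:spread}
\end{equation}
In particular, $\bm{t}$ belongs to both sets. Going around the cycle
\begin{equation*}
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{1,3\},
\end{equation*}
we see that all six sets $U_{Y}$ coincide. The six closed cones cover $\mathbb{R}^{3}$, so \eqref{e:spread} shows that these sets equal $U$. For each ordering, every point of $U$ lies in $\bm{t}+\Gamma_{IJK}$ for some $\bm{t}\in U$. Hence project 2 wins with every $H_{IJK}$, and with every cut, throughout $U$.

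\emph{Step 4. Project 1 loses with every block $E_{IJ}$, $I\ne J$, throughout $U$.}

It suffices to consider $E_{13}$ at the origin. Put $\bm{t}^{\beta}=(-\beta,0,\beta)$, and choose $\tau>0$ so that $\bm{t}^{\beta}\in U$ for $0\leq\beta\leq\tau$. With $S=E_{13}\cup H_{123}$, let the reports be $\bm{M}(\bm{t}^{\tau},S)$ and $\bm{M}(\bm{0},S)$. Their latenesses at $\bm{t}^{\beta}$ are $2(\tau-\beta)$ and $\beta$.

Summing \eqref{e:block} over the three blocks of $S$ shows that the latenesses $\alpha,\beta$ at the outcome $\bm{w}$ are nonnegative. Moreover,
\begin{equation*}
\alpha\geq\xi_{1}-\eta_{3}+2\tau,
\qquad
\beta\geq\xi_{3}-\eta_{2},
\qquad
\beta\geq\xi_{2}-\eta_{1}.
\end{equation*}
Thus $\alpha+2\beta\geq2\tau$, and efficiency forces equality. As in Step 1, $\bm{w}\leq\bm{z}[\bm{t}^{\beta}]$, and the latter schedule is Pareto optimal. If $\beta>0$, then project 2 loses there with its critical set $H_{123}$ by Lemma~\ref{L:local}(iii), contrary to Step 3. Hence $\beta=0$, and project 1 loses at the origin with its critical set $E_{13}$.
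\end{proof}

It remains to pass from blocks to single pairs.

\begin{proposition}
\label{P:two}
Every $\bm{z}\in\Omega$ is controlled by one of the two projects.
\end{proposition}
\begin{proof}
By Lemma~\ref{L:face}, $\bm{z}$ has at least three components, and each contains a saturated pair. Apply Lemma~\ref{L:groups} to two components $V_{1},V_{2}$ and the union $V_{3}$ of the others, with $U$ a small ball around the origin. The winning project is the only one that wins at $\bm{z}$ with $R_{\{1\}}$, and this set depends on $V_{1}$ alone. The same holds for $V_{2}$. Hence the winner is the same for all choices of two components, and we call it project 1. In particular, project 1 wins at $\bm{z}$ with every single pair whose nodes lie in different components.

Let $e=(i,j)$ be such a pair. We apply Lemma~\ref{L:groups} again, now with
\begin{equation*}
V_{1}=\{u:u\preceq j\},
\qquad
V_{3}=\{u:u\succeq i\},
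\end{equation*}
and $V_{2}$ the remaining nodes, which include a third component. Each group contains a saturated pair by Lemma~\ref{L:face}(ii),(iv). Let $U$ be the intersection of $\Gamma_{123}$ with a small ball around the origin. These shifts respect $\preceq$, so they are feasible.

By \eqref{e:order}, every $\bm{w}\in X$ satisfies $\xi_{1}-\eta_{3}=w_{e}-z_{e}$. Winning with $\{e\}$ at $\bm{z}[\bm{t}]$ is therefore the same as winning with $E_{13}$. Thus some project $k$ loses with $\{e\}$ at $\bm{z}[\bm{t}]$ for all $\bm{t}\in U$.

Let project $k$ report $\widehat{\bm{z}}(\{e\},1)$, whose critical set near $\bm{z}$ is $\{e\}$, and let the other project report $\widehat{\bm{z}}$. By Lemma~\ref{L:local}(i), the outcome $\bm{w}$ satisfies $L_{\widehat{\bm{z}}}(\bm{w})\leq L_{\widehat{\bm{z}}}(\bm{z}[\bm{t}])$ for small $\bm{t}\in U$. Letting $\bm{t}\to\bm{0}$ gives $\bm{w}\leq\bm{z}$, so $\bm{w}=\bm{z}$. By Lemma~\ref{L:local}(iii), project $k$ loses with $\{e\}$ at $\bm{z}$. Hence $k=2$.

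Pairs inside a component are saturated, so project 2 loses at $\bm{z}$ with every single pair. This means that $F(\widehat{\bm{z}},\bm{B})\geq\bm{z}$ for all $\bm{B}$. Efficiency gives $F(\widehat{\bm{z}},\bm{B})=\bm{z}$.
\end{proof}

\subsection{Rules for any number of projects}

We use the method of decisive coalitions, which goes back to Arrow \cite{Arrow}. The step specific to our setting is the exclusion of majority rule.

\begin{lemma}
\label{L:coalition}
Let $F$ be admissible. Partition the projects into nonempty coalitions and require equal reports within each. The resulting rule for the coalitions is admissible. If there are two coalitions and one of them controls a tight schedule $\bm{z}$ in this rule, then it controls $\bm{z}$ in $F$.
\end{lemma}
\begin{proof}
Efficiency is inherited. For truthfulness, change the reports of a coalition from a false matrix to the true one, one member at a time. The true lateness never increases.

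Let the controlling coalition report $\widehat{\bm{z}}$, let the others report arbitrarily, and let $\bm{w}$ be the outcome. Change the other reports one by one to $\widehat{\bm{w}}$. The final outcome is $\bm{z}$, and Proposition~\ref{P:switch} gives $\bm{z}\leq\bm{w}$. Efficiency for the original reports now gives $\bm{w}=\bm{z}$.
\end{proof}

\begin{lemma}
\label{L:majority}
If $\Omega\ne\emptyset$, there is no truthful rule for three projects in which every two projects control all points of $\Omega$.
\end{lemma}
\begin{proof}
Suppose that such a rule exists. Take $\bm{z}\in\Omega$ and collect its components into three nonempty groups, so that $\bm{z}[\bm{t}]\in\Omega$ for small $\bm{t}$. With indices modulo 3, put $u_{k}(\bm{w})=\xi_{k}-\eta_{k+1}$. By \eqref{e:block}, $u_{1}+u_{2}+u_{3}\geq0$ on $X$. Every small vector $\bm{u}$ with zero sum is attained at a schedule $\bm{z}[\bm{t}]$. For such a schedule $\bm{p}$, \eqref{e:pinned} and tightness give
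\begin{equation}
\bm{u}(\bm{w})\leq\bm{u}(\bm{p})
\quad\Longrightarrow\quad
\bm{w}=\bm{p}.
\label{e:unique}
\end{equation}

Choose small $\alpha_{1},\alpha_{2},\alpha_{3}>0$. Let $\bm{A}_{k}$ have entries $-z_{e}$ on $E_{k,k+1}$, entries $-z_{e}-\alpha_{k}$ on $E_{k+1,k+2}$, and entries $-z_{e}-1$ elsewhere. Then
\begin{equation*}
L_{\bm{A}_{k}}\geq\max(u_{k},u_{k+1}-\alpha_{k}),
\end{equation*}
with equality at $\bm{z}[\bm{t}]$ for small $\bm{t}$.

Put $\beta=(\alpha_{3}-\alpha_{1})/3$, and let $\bm{p}$ be the shifted schedule with
\begin{equation*}
\bm{u}(\bm{p})=(\beta,\ \beta+\alpha_{1},\ \beta-\alpha_{3}).
\end{equation*}
Suppose that project 1 reports $\widehat{\bm{p}}$. Each of the others can obtain $\bm{p}$ by copying this report. When they report $\bm{A}_{2}$ and $\bm{A}_{3}$, their latenesses are therefore at most $\beta+\alpha_{1}$ and $\beta-\alpha_{3}$. So the outcome $\bm{w}$ has $\bm{u}(\bm{w})\leq\bm{u}(\bm{p})$, and $\bm{w}=\bm{p}$ by \eqref{e:unique}.

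Consequently, the lateness of project 1 at $F(\bm{A}_{1},\bm{A}_{2},\bm{A}_{3})$ is at most $L_{\bm{A}_{1}}(\bm{p})=\beta$. By cyclic symmetry, this outcome satisfies $u_{k}\leq(\alpha_{k-1}-\alpha_{k})/3$ for all $k$. The bounds sum to zero, so by \eqref{e:unique} the outcome is the shifted schedule with
\begin{equation*}
u_{k}=(\alpha_{k-1}-\alpha_{k})/3,
\qquad k=1,2,3.
\end{equation*}
If all $\alpha_{k}$ equal $\alpha$, project 1 has lateness $0$. By reporting $2\alpha$ instead, it obtains $\bm{u}=(-\alpha/3,\alpha/3,0)$, where its true lateness is $-\alpha/3$. This contradicts truthfulness.
\end{proof}

\begin{theorem}
\label{T:control}
Let $N\geq2$ and $\dim\T\geq2$. For every admissible rule $F$, there is a project $k$ that controls all points of $\Omega$. Moreover,
\begin{equation*}
L_{\bm{A}_{k}}(F(\bm{A}_{1},\ldots,\bm{A}_{N}))\leq L_{\bm{A}_{k}}(\bm{z})
\end{equation*}
for all reports and every $\bm{z}$ in a face of $\T$ of dimension at least two.
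\end{theorem}
\begin{proof}
Call a coalition \emph{decisive} if it controls all points of $\Omega$. The set of all projects is decisive by efficiency. Let $P$ be a nonempty proper coalition. By Proposition~\ref{P:two} and Lemma~\ref{L:coalition}, each point of $\Omega$ is controlled by $P$ or by its complement. Disjoint coalitions cannot control two different points. Hence $P$ or its complement is decisive.

Let $P$ be a minimal decisive coalition, and suppose that it splits into nonempty parts $P_{1},P_{2}$. Let $P_{3}$ be its complement. Neither $P_{1}$ nor $P_{2}$ is decisive, so $P_{2}\cup P_{3}$ and $P_{1}\cup P_{3}$ are decisive. In particular, $P_{3}\ne\emptyset$. The rule for these three coalitions contradicts Lemma~\ref{L:majority}. Thus $P=\{k\}$.

Truthfulness gives the stated inequality for $\bm{z}\in\Omega$, and continuity of $L_{\bm{A}_{k}}$ extends it to the closure of $\Omega$.
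\end{proof}

\subsection{Rules on trees}

Suppose that $\T=\T_{0}\cup\T_{1}$, where the subcomplexes $\T_{0}$ and $\T_{1}$ meet in a single vertex $\bm{o}$, and $\T_{1}$ is a tree. Write $[\bm{v},\bm{w}]$ for a path in $\T_{1}$, and $L_{k}$ for $L_{\bm{A}_{k}}$. The following rule moves from $\bm{o}$ into the tree only as far as no project objects. It adapts the target rules for single-peaked preferences on trees \cite{Klaus}.
\begin{enumerate}
\item Choose a lexicographic minimizer $\bm{p}$ of $(L_{1},\ldots,L_{N})$ on $\T_{0}$, taking $\bm{p}=\bm{o}$ whenever possible. If $\bm{p}\ne\bm{o}$, return $\bm{p}$.
\item Otherwise, return a minimizer $\bm{z}$ of $L_{1}+\cdots+L_{N}$ on the compact set
\begin{equation*}
Q=\Big\{\bm{w}\in\T_{1}:\ L_{k}(\bm{w})=\min_{[\bm{o},\bm{w}]}L_{k}\ \text{ for all }k\Big\}.
\end{equation*}
Break ties by the lexicographic order of the vectors of lags.
\end{enumerate}

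\begin{proposition}
\label{P:tree}
This rule is admissible. It is symmetric if $\T_{0}=\{\bm{o}\}$. If $N\geq2$ and $\T_{1}\ne\{\bm{o}\}$, it gives priority to no project.
\end{proposition}
\begin{proof}
Inner points of a path in $\T_{1}$ are between its ends, and $\bm{o}$ is between any point of $\T_{0}\setminus\{\bm{o}\}$ and any point of $\T_{1}\setminus\{\bm{o}\}$. We use \eqref{e:between} in these two situations.

First, the point $\bm{z}$ in step 2 minimizes every $L_{k}$ on $Q$. To see this, take $\bm{w}\in Q$. If one of $\bm{z},\bm{w}$ lies on the path from $\bm{o}$ to the other, then $L_{k}(\bm{z})\leq L_{k}(\bm{w})$ by the definition of $Q$ and the minimality of the sum. Otherwise, the two paths part at a point between $\bm{z}$ and $\bm{w}$, where $L_{k}$ is at least as large as at either end. Then \eqref{e:between} gives $L_{k}(\bm{z})=L_{k}(\bm{w})$.

\emph{Efficiency.} Suppose that $\bm{w}$ Pareto dominates the outcome. Replacing it with $\pi(\bm{w})$, we may assume that it is tight. The outcome is at least as good as $\bm{p}$ for every project, so $\bm{w}\notin\T_{0}$. If $\bm{p}\ne\bm{o}$, then by \eqref{e:between} the point $\bm{o}$ is at least as good as $\bm{p}$ for every project, and it would have been chosen.

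So the outcome is $\bm{z}$, and $L_{l}(\bm{w})<L_{l}(\bm{z})$ for some $l$. By \eqref{e:between}, every point of $[\bm{z},\bm{w}]$ other than $\bm{z}$ Pareto dominates $\bm{z}$. Since $\bm{z}\in Q$, this path leads away from $\bm{o}$. On a short initial segment of it, all $L_{k}$ are affine and hence nonincreasing. This segment lies in $Q$, contrary to the choice of $\bm{z}$.

\emph{Truthfulness.} Let project $k$ misreport, so that step 1 selects $\bm{p}'$ and the outcome is $\bm{w}$. Both $\bm{p}$ and $\bm{p}'$ minimize $(L_{1},\ldots,L_{k-1})$ lexicographically on $\T_{0}$, so $L_{k}(\bm{p})\leq L_{k}(\bm{p}')$. A gain is therefore possible only if $\bm{p}'=\bm{o}\ne\bm{w}$. If $\bm{p}\ne\bm{o}$, a gain and \eqref{e:between} would give $L_{k}(\bm{o})<L_{k}(\bm{p})$, which is false.

If $\bm{p}=\bm{o}$, let $\bm{v}$ minimize the true $L_{k}$ on $[\bm{o},\bm{w}]$. The other criteria attain their minima on this path at $\bm{w}$, so by \eqref{e:between} they are nonincreasing along it. Thus $\bm{v}\in Q$, and $L_{k}(\bm{z})\leq L_{k}(\bm{v})\leq L_{k}(\bm{w})$.

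Symmetry for $\T_{0}=\{\bm{o}\}$ is clear. Finally, let one project report $\widehat{\bm{v}}$ with $\bm{v}\in\T_{1}\setminus\{\bm{o}\}$, and let all others report $\widehat{\bm{o}}$. By \eqref{e:between}, $\bm{o}$ is optimal on $\T_{0}$ for every project, and $Q=\{\bm{o}\}$. So that project does not obtain its optimum $\bm{v}$.
\end{proof}

\section{Overall solution and tropical rank}
\label{s:overall}

\subsection{General temporal constraints}

\begin{theorem}
\label{T:main}
Let $N\geq2$, and let $X$ be a nonempty set of the form \eqref{e:temporal} on which all lags are bounded below.
\begin{enumerate}[(i)]
\item A symmetric admissible rule exists if and only if $\dim\T\leq1$.
\item If no maximal face of $\T$ is an edge, then every admissible rule gives priority to some project.
\item An admissible rule that has only tight outcomes and gives priority to no project exists if and only if $\T$ has a pendant edge.
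\end{enumerate}
\end{theorem}
\begin{proof}
If $\T$ is a point, this point is optimal for all matrices, and the statements are immediate. Assume that it is not.

(i) If $\dim\T=1$, then $\T$ is a tree by Lemma~\ref{L:tight}. We apply Proposition~\ref{P:tree} with $\T_{1}=\T$. If $\dim\T\geq2$, then by Theorem~\ref{T:control} a symmetric admissible rule would let every project control all points of $\Omega$. This is impossible.

(ii) The faces of dimension at least two cover $\T$, and every $L_{\bm{A}}$ attains its minimum over $X$ on $\T$. Apply Theorem~\ref{T:control}.

(iii) If there is a pendant edge, take it as $\T_{1}$ in Proposition~\ref{P:tree}. Suppose that there is none, so that $\dim\T\geq2$. Let $F$ be admissible with tight outcomes, and let $k$ be given by Theorem~\ref{T:control}. It suffices to show that $k$ also controls every inner point $\bm{z}$ of a maximal edge $\Phi$, since it then controls a dense subset of $\T$. By Lemma~\ref{L:coalition}, we may assume that $N=2$ and $k=1$.

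As $\T$ is contractible, $\bm{z}$ separates it into two parts. Each part meets $\Omega$, since otherwise it would be a tree and would give a pendant edge.

Suppose that project 1 does not control $\bm{z}$. By efficiency, project 2 wins with some pair at $\bm{z}$. By Lemmas~\ref{L:local}(ii) and~\ref{L:face}(iii), it can obtain an inner point $\bm{v}\ne\bm{z}$ of $\Phi$. Proposition~\ref{P:switch} gives $F(\widehat{\bm{z}},\widehat{\bm{v}})=\bm{v}$.

Choose $\bm{p}\in\Omega$ so that $\bm{z}$ is between $\bm{v}$ and $\bm{p}$. As $\bm{p}$ is tight, $p_{e}<v_{e}$ for some $e$, and then $z_{e}<v_{e}$ by Lemma~\ref{L:tight}. Since $F(\widehat{\bm{p}},\widehat{\bm{v}})=\bm{p}$, project 1 wins with $\{e\}$ at $\bm{v}$. By the same two lemmas, it can obtain points $\bm{w}\in\Phi$ arbitrarily close to $\bm{v}$ with $w_{e}<v_{e}$. These lie on the open segment from $\bm{v}$ to $\bm{z}$, so $L_{\widehat{\bm{z}}}(\bm{w})<L_{\widehat{\bm{z}}}(\bm{v})$. This contradicts truthfulness.
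\end{proof}

\begin{corollary}
\label{C:two-stage}
Suppose that no maximal face of $\T$ is an edge. A rule for two projects is admissible if and only if, for one fixed numbering of the projects, it always returns a solution of the two-stage problem \eqref{P:two-stage}.

A rule for $N\geq2$ projects is admissible if and only if there is a project $k$ such that fixing any report $\bm{A}_{k}$ leaves an admissible rule for the other projects on the set $\arg\min_{X}L_{\bm{A}_{k}}$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{T:main}(ii). Conversely, project $k$ always obtains its optimum, and any Pareto improvement would have to stay in its optimal set. For a single remaining project, an admissible rule is simply one that minimizes its lateness.
\end{proof}

The set $\arg\min_{X}L_{\bm{A}_{k}}$ is again of the form \eqref{e:temporal}. The corollary can therefore be applied repeatedly. It forces a further stage for as long as the current complex has no maximal edge.

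The general pseudoquadratic criteria $\bm{x}^{-}\bm{A}_{k}\bm{x}$ are obtained by taking $m=n$ and imposing $\bm{y}=\bm{x}$. All schedules are then tight. Hence, on any polytope of the form \eqref{e:temporal} of dimension at least two (modulo shifts), every admissible rule for these criteria gives priority to one of them.

\subsection{Due date-start constraints}

For the due date-start constraints of \cite{KS}, the conditions can be read from the matrix. Call an entry $d_{ij}$ \emph{dominant} if
\begin{equation}
d_{ij}+d_{i'j'}>d_{ij'}+d_{i'j}
\quad\text{for all }i'\ne i,\ j'\ne j.
\label{e:dominant}
\end{equation}
Call $\bm{D}$ \emph{generic} if the two sides of \eqref{e:dominant} differ whenever $i\ne i'$ and $j\ne j'$.

\begin{corollary}
\label{C:rank}
Let $N\geq2$ and $X=\{(\bm{x},\bm{y}):\bm{D}^{-}\bm{y}\leq\bm{x}\}$ with $\bm{D}\in\mathbb{R}^{m\times n}$.
\begin{enumerate}[(i)]
\item A symmetric admissible rule exists if and only if $\bm{D}^{-}$ has tropical rank at most two.
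\item Let $m,n\geq3$ and let $\bm{D}$ be generic. Then every admissible rule gives priority to some project if and only if $\bm{D}$ has no dominant entry.
\end{enumerate}
\end{corollary}
\begin{proof}
A schedule $\bm{z}$ is tight exactly when every node belongs to an active constraint. Indeed, an uncovered worker could start earlier, and an uncovered task could be due later. Conversely, if $\bm{w}\leq\bm{z}$, then the shift of each worker from $\bm{z}$ to $\bm{w}$ is at most the shift of each task. Active constraints give the reverse inequalities, so if they cover all nodes, all shifts are equal.

An uncovered node can also be moved indefinitely in the opposite direction within the same face. Together with Lemma~\ref{L:tight}, this shows that $\T$ consists of all bounded faces of $X$. This complex is isomorphic to the tropical polytope spanned by the columns of $\bm{D}^{-}$ \cite{DS}, whose dimension is the tropical rank minus one \cite{DSS}. Thus (i) follows from Theorem~\ref{T:main}(i).

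For (ii), suppose that $\T$ has a maximal edge, and consider an inner point of it. The least lag of a pair on $X$ is $-d_{ij}$, so by Lemma~\ref{L:face}(iv) all pairs inside its two components are active. By genericity, each component has only one worker or only one task. Since $m,n\geq3$, one component has a single worker $j$ and the other has a single task $i$. For $i'\ne i$ and $j'\ne j$, the pairs $(i',j)$ and $(i,j')$ are active, while $(i,j)$ and $(i',j')$ are not. Adding the constraints gives \eqref{e:dominant}. So if there is no dominant entry, Theorem~\ref{T:main}(ii) applies.

Conversely, let $d_{ij}$ be dominant. Put $y_{i'}=d_{i'j}$ for all $i'$ and $x_{j'}=d_{ij}-d_{ij'}$ for all $j'$. This schedule is feasible, and its active pairs are exactly those in row $i$ or column $j$. They form a spanning tree, and $(i,j)$ is the only pair that can be dropped with all nodes still covered. The schedule is therefore the end of a pendant edge, and Theorem~\ref{T:main}(iii) applies.
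\end{proof}

Release times $g_{j}$ and deadlines $r_{i}$ are included by replacing $d_{ij}$ with $\min(d_{ij},r_{i}-g_{j})$. The other bounds in \eqref{e:KS} change nothing as long as they exclude no tight schedule. If they do exclude one, Theorem~\ref{T:main} still applies.

As an example, let $m=n$, $d_{ii}=0$ and $d_{ij}=1$ for $i\ne j$. The tight schedules are those with $\bm{y}=\bm{x}$ and $|x_{i}-x_{j}|\leq1$, and they form a single face of dimension $n-1$. With two workers, any number of projects can be treated symmetrically. With three or more workers, two projects can be scheduled truthfully and efficiently only by solving \eqref{P:two-stage}.

\section{Discussion}
\label{s:discussion}

Theorem~\ref{T:control} persists if the rule also accepts other criteria that are nondecreasing in the lags, such as total tardiness or matrices with some entries $-\infty$. One applies the theorem to the finite matrices and then repeats the switching argument of Lemma~\ref{L:coalition}, which uses only monotonicity.

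The impossibility does not follow from the Leontief form of the criteria alone. It depends on the lags being differences of dates, which gives \eqref{e:block}. Suppose that the planner may artificially increase the lag of one fixed pair $e$ by any amount, leaving all other lags unchanged. Then two projects can always be treated symmetrically, in the spirit of the egalitarian rules of \cite{LiXue}. Add constants to the reports so that both have entry $0$ at $e$. Choose the point $(\alpha,\beta)$ of the Pareto frontier of latenesses with the least $|\alpha-\beta|$, take the lexicographically least schedule that attains it, and raise the lag of $e$ to $\min(\alpha,\beta)$. The frontier is connected, so any project that is not at its own optimum has lateness equal to this lag. If project 1 could gain by misreporting, then $\alpha\leq\beta$, and the lateness of project 2 would rise above $\beta$. The lag of $e$ would then exceed $\alpha$, which rules out the gain.

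Several questions remain open. We have not described all admissible rules on the one-dimensional part of $\T$. When $\T$ has maximal edges but no pendant edge, we have proved that priority is forced only for rules with tight outcomes. We also do not know whether efficiency can be weakened to unanimity, or which randomized rules are truthful in expectation besides fixed lotteries over truthful rules.

\begin{thebibliography}{99}

\bibitem{Arrow} K.~J. Arrow. \emph{Social Choice and Individual Values}. 2nd ed., Wiley, 1963.

\bibitem{BP} S.~Barber\`a and B.~Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Soc. Choice Welf.} 7 (1990), 31--38.

\bibitem{Brandt} F.~Brandt, M.~Greger, E.~Segal-Halevi and W.~Suksompong. Optimal budget aggregation with single-peaked preferences. In \emph{Proc. 25th ACM Conference on Economics and Computation}, 2024.

\bibitem{Butkovic} P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

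\bibitem{CT} R.~A. Crowell and N.~M. Tran. Tropical geometry and mechanism design. arXiv:1606.04880, 2016.

\bibitem{CG} R.~A. Cuninghame-Green. \emph{Minimax Algebra}. Springer, 1979.

\bibitem{DSS} M.~Develin, F.~Santos and B.~Sturmfels. On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}, MSRI Publ. 52, 2005, 213--242.

\bibitem{DS} M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Doc. Math.} 9 (2004), 1--27.

\bibitem{Ehrgott} M.~Ehrgott. \emph{Multicriteria Optimization}. 2nd ed., Springer, 2005.

\bibitem{Gibbard} A.~Gibbard. Manipulation of voting schemes: a general result. \emph{Econometrica} 41 (1973), 587--601.

\bibitem{Hassan} I.~Hassan, A.~Aminu and L.~Muhammad. Tropical bi-objective pseudolinear optimization as parametric mean-payoff games. arXiv:2607.15481, 2026.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

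\bibitem{Klaus} B.~Klaus. Target rules for public choice economies on tree networks and in Euclidean spaces. \emph{Theory and Decision} 51 (2001), 13--29.

\bibitem{Krivulin} N.~Krivulin. Tropical optimization technique in bi-objective project scheduling under temporal constraints. \emph{Comput. Manag. Sci.} 17 (2020), 437--464.

\bibitem{KS} N.~Krivulin and S.~Sergeev. Minimizing maximum lateness in two-stage projects by tropical optimization. \emph{Kybernetika} 58 (2022), 816--841.

\bibitem{LiXue} J.~Li and J.~Xue. Egalitarian division under Leontief preferences. \emph{Econom. Theory} 54 (2013), 597--622.

\bibitem{Moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice} 35 (1980), 437--455.

\bibitem{Nicolo} A.~Nicol\`o. Efficiency and truthfulness with Leontief preferences. A note on two-agent, two-good economies. \emph{Rev. Econ. Design} 8 (2004), 373--382.

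\bibitem{Satterthwaite} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{J. Econom. Theory} 10 (1975), 187--217.

\bibitem{SV} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network. \emph{J. Econom. Theory} 104 (2002), 405--428.

\bibitem{SL} S.~Sergeev and Z.~Liu. Tropical analogues of a Dempe-Franke bilevel optimization problem. arXiv:1902.10055, 2019.

\bibitem{Zhou} L.~Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. \emph{Rev. Econom. Stud.} 58 (1991), 107--119.

\end{thebibliography}

\end{document}
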